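\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Guaranteed Efficiency of Separate Nonlinear Regression Adjustment:\\ A One-Half Rule and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when fitting a nonlinear regression separately in each arm of a randomized experiment is guaranteed, under arbitrary misspecification, to be asymptotically no worse than using the subsample means. We assume random sampling and fits that converge. Suppose the limiting fits are global least squares solutions over a common model that is closed under affine rescaling, convex or not. Then the guarantee holds, in the matrix sense, for any set of arms that contains at most half of the sample. For a share $s>1/2$, variances rise by a factor of at most $s+1/(4s)$. Both constants are sharp, and we determine exactly which designs carry the guarantee for all such models. In particular, with four or more equal arms no pairwise treatment effect is harmed. For the full vector of means we prove a converse to the linear theory. Any separate method that has the guarantee, and whose fits depend smoothly on $k$ parameters, is weakly dominated by ordinary least squares on at most $k$ fixed functions of the covariates. Separate logit and Poisson quasi-likelihood adjustments can harm a treatment effect in every design.
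\end{abstract}

\section{Introduction}

Random assignment makes the average outcome in each arm of an experiment a consistent estimator of the corresponding potential outcome (PO) mean. Covariates are then needed only for precision. A researcher who must commit to an analysis in advance would like to know that using them cannot backfire, even if the regression model is wrong.

Linear regression offers this assurance. \citet{nw2025}, NW hereafter, consider $G\geq 2$ treatment levels and separate regression adjustment (SRA), which fits one regression per arm and averages its predictions over the whole sample. They show that the asymptotic variance matrix of linear SRA never exceeds that of the subsample means (SM). For nonlinear SRA they prove consistency under misspecification, but they obtain the variance ranking only for correctly specified conditional means. They leave open whether nonlinear SRA has such a guarantee in general, and how it compares with pooled regression adjustment (PRA).

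This paper studies the question for general methods of fitting, under random sampling and convergence of the fitted functions. The answer turns on a quantity that cannot vary when a two-arm experiment is used to estimate a treatment effect. This is the share $s$ of the sample that belongs to the arms under comparison.

Our first result is positive. Let each arm be fit by global least squares over the same model, and let the model be closed under affine rescaling. It can be a best subset regression, a tree of given size, a single-index model or a neural network. We show that SRA is at least as efficient as SM, in the matrix sense, for any set of arms with $s\leq 1/2$. For larger $s$ the variance ratio is at most $s+1/(4s)$. For the average treatment effect (ATE) between two of $G$ equal arms, the worst-case increase in variance is exactly $1/4$ if $G=2$, $1/24$ if $G=3$, and zero if $G\geq 4$. These three values also hold under a wide class of penalties common to the arms, including nonconvex ones. If the model includes free linear terms, the same bounds hold relative to linear SRA. We also give a necessary and sufficient condition on the assignment probabilities for the matrix guarantee.

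Our second result concerns the full vector of means, where $s=1$. Here we place no restriction on the loss function or the algorithm. We require only that the fit in one arm ignore the outcomes in the others. We characterize all such methods that are never worse than SM. Some of them are nonlinear, but the multiples of their fits always fill a linear space, and linear SRA on that space is at least as efficient. If the fits depend smoothly on $k$ parameters, the space has dimension at most $k$. It follows that, when a covariate has infinite support, no such parametric method can have the guarantee and also be efficient under a logit model.

Finally, the separate logit and Poisson estimators of NW can be worse than SM for an ATE in every design, however small $s$ is. They can also be worse than their pooled counterparts. The one-half rule therefore depends on the least squares criterion and not just on the design.

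\textbf{Related Literature:} For two arms, the guarantee for linear SRA appears in \citet{yang2001}, \citet{tsiatis2008}, \citet{lin2013} and \citet{nw2021}. \citet{guo2023} develop inference for separate nonlinear fits and point out that their theory contains no such guarantee. \citet{cohen2024} show by simulation that Poisson and logistic adjustments can do harm with two arms. \citet{reluga2022} suggest that variance dominance is confined to the linear framework. Theorem \ref{th:converse} proves a version of that suggestion, and Theorem \ref{th:half} shows that it fails for comparisons within a multi-arm experiment.

Two routes to a nonlinear guarantee are known. \citet{rubin2008} and \citet{cao2009} choose the parameters to minimize the variance of one target. For a single mean this leads to least squares, but for a contrast it requires a joint fit tailored to that contrast. The closest work is that of \citet{cohen2024} and \citet{bannick2023}, who regress the outcome in each arm on the predictions from all arms. Their calibration gives a guarantee in every design, at the cost of a second stage that links the arms. Our results say when that stage can be omitted, and they prove that some link between arms is unavoidable for the full vector. The proofs of the converse borrow two classical ideas. The range of a maximal monotone operator has convex closure \citep{minty1961,rockafellar1970}, and a positive orthogonal projection that preserves constants is a conditional expectation \citep{bahadur1955}.

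Section \ref{s:frame} sets out the framework and the variance formulas. Section \ref{s:ls} studies nonlinear least squares, and Section \ref{s:full} gives the converse. Section \ref{s:qmle} treats the quasi-likelihood estimators. Section \ref{s:app} returns to the application in NW, and Section \ref{s:conc} concludes. All proofs are in Appendix \ref{s:proofs}.

\section{Framework and Assumptions}\label{s:frame}

There are $G\geq 2$ potential outcomes $Y(1),\dots,Y(G)$, with means $\bm\mu=(\mu_1,\dots,\mu_G)'$, and a row vector of covariates $\X$ with distribution $Q$. The binary assignment indicators $\mathbf W=(W_1,\dots,W_G)$ sum to one, and the observed outcome is $Y=\sum_g W_gY(g)$. The number of arms is fixed.

\begin{assumption}[\textbf{Random Assignment}]\label{a:assign}
$\mathbf W$ is independent of $(Y(1),\dots,Y(G),\X)$, and $\rho_g=\mathbb P(W_g=1)>0$ for every $g$.
\end{assumption}

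\begin{assumption}[\textbf{Random Sampling}]\label{a:sample}
The $N$ units are i.i.d.\ draws, and the potential outcomes and covariates have finite second moments.
\end{assumption}

Let $\cH$ be the Hilbert space of square integrable functions of $\X$ with mean zero, with $\ip uv=\E[u(\X)v(\X)]$. The centered conditional means are
\[
f_g=\E[Y(g)\mid\X]-\mu_g\in\cH .
\]
Given a fitted function $\hat m_g$ for arm $g$, the regression adjustment (RA) estimator is
\begin{equation}\label{e:est}
\hat\mu_g=N^{-1}\sum_{i=1}^N\hat m_g(\X_i)+N_g^{-1}\sum_{i=1}^NW_{ig}\,[Y_i-\hat m_g(\X_i)],
\end{equation}
where $N_g=\sum_iW_{ig}$. The second term vanishes for least squares with a free intercept and for the canonical link estimators of NW. Constant fits give SM. Adding a constant to $\hat m_g$ does not change (\ref{e:est}), so only centered fits matter.

\begin{assumption}[\textbf{Stable Fits}]\label{a:stable}
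For every $g$, the centered fit $\hat m_g-\int\hat m_g\,dQ$ converges in probability in $\cH$ to a nonrandom $m_g$. With probability tending to one it lies in a fixed $Q$-Donsker subset of $\cH$.
\end{assumption}

Conditions of this kind are standard \citep{guo2023,bannick2023}. They do not require $m_g=f_g$. Define the approximation error and the explained variance by
\[
e_g=f_g-m_g,\qquad \gamma_g=\Var[Y(g)]-\Var[Y(g)-m_g(\X)]=2\ip{f_g}{m_g}-\|m_g\|^2 .
\]
Let $\V_{SM}$ and $\V_{RA}$ be the asymptotic variance matrices of $\sqrt N(\hat{\bm\mu}-\bm\mu)$ for SM and for (\ref{e:est}). The gain from adjustment in estimating $\ba'\bm\mu$ is
\[
D(\ba)=\ba'(\V_{SM}-\V_{RA})\ba .
\]
Throughout, $b_g=a_g/\rho_g$. The next lemma puts a known variance formula \citep[for example,][]{bannick2023} into the two forms that we use.

\begin{lemma}\label{l:gain}
Under Assumptions \ref{a:assign}--\ref{a:stable}, $\ba'\V_{SM}\ba=\sum_g a_g^2\Var[Y(g)]/\rho_g$ and
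\begin{align}
D(\ba)&=\sum_g\frac{a_g^2\gamma_g}{\rho_g}-2\Big\langle\sum_ga_gf_g,\sum_ga_gm_g\Big\rangle+\Big\|\sum_ga_gm_g\Big\|^2\label{e:D1}\\
&=\sum_{g<h}\rho_g\rho_h\Big(\|b_gf_g-b_hf_h\|^2-\|b_ge_g-b_he_h\|^2\Big).\label{e:D2}
\end{align}
\end{lemma}

The choice $m_g=f_g$ gives the semiparametric efficiency bound (NW, Section 6).

Let $S$ be a nonempty set of arms, with share $s=\sum_{g\in S}\rho_g$. We say that RA \emph{does no harm on $S$} if $D(\ba)\geq0$ for every $\ba$ that vanishes outside $S$. Equivalently, the $S\times S$ block of $\V_{SM}-\V_{RA}$ is positive semidefinite. By the delta method, every smooth function of the means in $S$ is then estimated at least as precisely as with SM.

\section{Nonlinear Least Squares Adjustment}\label{s:ls}

We describe a model and its regularization by one penalty function, which is infinite off the model.

\begin{assumption}[\textbf{Least Squares Fits}]\label{a:ls}
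There is a penalty $p:\cH\to[0,\infty]$, with $p(0)=0$ and $p(tu)\leq p(u)$ for $|t|\leq1$, such that for every $g\in S$ the limit $m_g$ minimizes
\[
\Var[Y(g)-u(\X)]+p(u)\quad\text{over }u\in\cH .
\]
\end{assumption}

Up to a constant, the criterion is $\|f_g-u\|^2+p(u)$. No convexity or smoothness is assumed. We call $p$ \emph{homogeneous} if $p(tu)=t^2p(u)$ for all $t\neq0$.

The leading homogeneous case is unpenalized least squares over a model that is closed under $u\mapsto c_0+c_1u$. Here $p$ is zero on the centered model and infinite elsewhere. Examples are regression on the best $k$ covariates, trees with at most $k$ leaves, and neural networks with a linear output layer. Any parametric mean function qualifies once it is given a free location and scale. Penalties that satisfy Assumption \ref{a:ls} without being homogeneous include the lasso, a charge per covariate or per leaf, and weight decay. The limiting tuning parameter must be common to the arms.

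\subsection{\textit{Comparing Least Squares SRA to SM}}

Define $\kappa(s)=1$ for $s\leq1/2$ and $\kappa(s)=s+1/(4s)$ for $s>1/2$.

\begin{theorem}[The one-half rule]\label{th:half}
Let Assumptions \ref{a:assign}--\ref{a:ls} hold and let $\ba$ vanish outside $S$. Suppose that either (i) $p$ is homogeneous, or (ii) $|a_g|/\rho_g$ is the same for all $g\in S$. Then $\gamma_g\geq0$ for $g\in S$,
\begin{equation}\label{e:half}
D(\ba)\geq(1-2s)\sum_{g\in S}\frac{a_g^2\gamma_g}{\rho_g},
\qquad\text{and}\qquad
\ba'\V_{RA}\ba\leq\kappa(s)\,\ba'\V_{SM}\ba .
\end{equation}
In particular, if $p$ is homogeneous and $s\leq1/2$, RA does no harm on $S$.
\end{theorem}

The first term of (\ref{e:D1}) is the benefit of predicting each outcome within its own arm. Harm can arise because the fit from arm $h$ may be correlated with the outcome in arm $g$. Least squares limits that correlation, since arm $g$ could have chosen the fit of arm $h$, or its negative, and found nothing better than its own. The benefit grows like $1/\rho_g$ while the cross terms do not, and at $s=1/2$ it is large enough to cover them. The proof uses global optimality only to compare each fit with multiples of the fits in $S$. A local optimizer that passes these comparisons has the same guarantee.

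Condition (ii) covers the ATE between any two arms of equal size, for every penalty in Assumption \ref{a:ls}. Table \ref{t:ate} lists the resulting bounds.

\begin{table}[ht]
\centering
\caption{Worst-case variance of least squares SRA relative to SM for a pairwise ATE}\label{t:ate}
\begin{tabular}{lccc}
\toprule
Number of equal arms & $2$ & $3$ & $4$ or more\\
\midrule
Share $s=2/G$ & $1$ & $2/3$ & at most $1/2$\\
Supremum of the variance ratio & $5/4$ & $25/24$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Outcomes outside $S$ play no role in the theorem. Units from the same population with only their covariates recorded can thus be treated as one more arm. For homogeneous $p$, an experiment run on a random half of a sample, or less, has the matrix guarantee for all of its PO means.

\subsection{\textit{Which Designs Carry the Guarantee}}

Let $r=\max\{s/2,\ \max_{g\in S}\rho_g\}$. Thus $r=s/2$ unless one arm is larger than the rest of $S$ combined.

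\begin{theorem}[Sharpness]\label{th:sharp}
Fix the assignment probabilities and $S$, and consider all populations and homogeneous penalties that satisfy Assumptions \ref{a:assign}--\ref{a:ls}.
\begin{enumerate}
\item[(a)] RA does no harm on $S$ for all of them if and only if
\begin{equation}\label{e:design}
8r(s-r)\leq1-s .
\end{equation}
When $r=s/2$, this is the condition $s\leq1/2$.
\item[(b)] If $r=s/2$ and $s>1/2$, then for every $\ba$ with support exactly $S$, the supremum of $\ba'\V_{RA}\ba/\ba'\V_{SM}\ba$ equals $\kappa(s)$.
\end{enumerate}
\end{theorem}

The worst cases are simple. The covariates are normal, the outcomes are linear in normal variables, and each arm is regressed on its best single covariate. Condition (\ref{e:design}) also shows that a large control group leaves more room than the one-half rule suggests. A control arm with $50\%$ of the sample can be compared safely with any treatment arm that has at most $10\%$.

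\subsection{\textit{Comparing Least Squares SRA to Linear SRA}}

Linear SRA is a more demanding benchmark than SM. Let $\V_{LIN}$ be its asymptotic variance matrix, and let $\dot\X=\X-\E(\X)$.

\begin{corollary}[Efficiency relative to linear SRA]\label{c:lin}
In Theorem \ref{th:half}, suppose also that linear terms are free, so that $p(u+\dot\X\bm\beta)=p(u)$ for all $u$ and $\bm\beta$. Then (\ref{e:half}) holds with $\V_{LIN}$ in place of $\V_{SM}$, including in $D(\ba)$, and with $\gamma_g$ equal to the variance explained beyond the linear projection.
\end{corollary}

For a binary outcome, for example, one can fit $\alpha+\X\bm\beta+\delta\Lambda(\eta+\X\bm\theta)$ by least squares in each arm, where $\Lambda$ is the logistic function. Under our assumptions, this estimator attains the efficiency bound when the logit model is correct. Under misspecification it is no worse than linear SRA on any set of arms with $s\leq1/2$. The next section shows that these properties cannot be extended to the full vector of means.

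\section{The Full Vector of Means}\label{s:full}

We now drop Assumption \ref{a:ls}. Fix $Q$ and the assignment probabilities. Let $\cP$ be a class of conditional distributions of an outcome given $\X$, each with a finite second moment under $Q$. For $P\in\cP$, write $\mu_P$ for the mean and $f_P\in\cH$ for the centered conditional mean.

\begin{assumption}[\textbf{Unrestricted Conditional Means}]\label{a:rich}
Every measurable function of $\X$ with values in a compact subset of $(0,1)$ is the conditional mean of some $P\in\cP$.
\end{assumption}

This allows $\cP$ to consist of binary, fractional, count or unrestricted outcomes.

A \emph{separate rule} is a list of maps $A_1,\dots,A_G:\cP\to\cH$. When arm $g$ has outcome distribution $P_g$, its limiting fit is $m_g=A_g(P_g)$. The maps are arbitrary. They may differ across arms, depend on $Q$ and on the design, and use any feature of $P_g$. Any method that satisfies Assumption \ref{a:stable}, and fits each arm without the outcomes of the others, defines such a rule. We call a rule \emph{safe} if $D(\ba)\geq0$ for all $\ba$ and all $P_1,\dots,P_G\in\cP$. Theorem 1 of NW says that linear SRA is safe.

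\subsection{\textit{The Class of Safe Rules}}

\begin{theorem}[Characterization]\label{th:char}
Under Assumption \ref{a:rich}, a separate rule is safe if and only if there is a map $R:\cH\to\cH$ such that $A_g(P)=f_P-R(f_P)$ for all $g$ and $P$, and
\begin{equation}\label{e:R}
R(tf)=tR(f),\qquad\|R(f)-R(f')\|\leq\|f-f'\|
\end{equation}
for all $f,f'\in\cH$ and all real $t$.
\end{theorem}

A safe rule must therefore treat all arms alike, and we write $A(P)$ for its fit. It can depend on the outcome distribution only through the conditional mean.

Condition (\ref{e:R}) does not force linearity. Consider least squares on $\X$ with the squared lasso penalty $\lambda(\sum_j|\beta_j|)^2$. The penalty is homogeneous, which gives the first property in (\ref{e:R}). It is also convex, so the fit is a proximal map, and the residual of a proximal map is nonexpansive \citep{moreau1965}. This rule is safe although it selects different covariates in different arms. It is, however, dominated by unpenalized least squares on $\X$. The same thing happens in general.

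\subsection{\textit{A Converse to the Linear Theory}}

For a closed subspace $\cL\subset\cH$ with orthogonal projection $\Pi_{\cL}$, \emph{linear SRA on $\cL$} is the rule $P\mapsto\Pi_{\cL}f_P$. When $\cL$ has finite dimension, it is the limit of ordinary least squares in each arm on an intercept and a basis of $\cL$.

\begin{theorem}[Linear SRA dominates every safe rule]\label{th:converse}
Under Assumption \ref{a:rich}, take any safe separate rule, and let $\cL$ be the closure of $\{tA(P):t\in\mathbb R,\ P\in\cP\}$.
\begin{enumerate}
\item[(a)] $\cL$ is a linear subspace. In every population, linear SRA on $\cL$ is at least as efficient as the rule, in the matrix sense.
\item[(b)] Suppose the fits belong to a family $\{u_\theta\}$, where $\theta$ ranges over an open subset of $\mathbb R^k$ and $\theta\mapsto u_\theta\in\cH$ is locally Lipschitz. Then $\dim\cL\leq k$.
\item[(c)] Suppose the rule recovers its own fits: for each $P\in\cP$ there is $P'\in\cP$ with $f_{P'}=A(P)=A(P')$. Then the rule equals linear SRA on $\cL$.
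\item[(d)] Suppose, in addition to the condition in (c), that the fitted values $\mu_P+A(P)$ are nonnegative whenever the conditional mean is. Then they equal $\E_P[Y\mid\mathcal G]$ for a fixed $\sigma$-field $\mathcal G$ of covariate events. That is, the rule is post-stratification.
\end{enumerate}
\end{theorem}

No sums of fits are taken in the definition of $\cL$. Part (a) therefore says that if a safe rule takes its fits from a closed model that contains all multiples of its members, it uses only one linear subspace of that model. The subspace is fixed before any outcome is seen. By (b), the dominating linear regression needs no more parameters than the rule it replaces. The condition in (c) is the usual requirement that a method find the truth when its model is correct. Part (d) shows that the main attraction of logit and Poisson models, fitted values in the range of the outcome, is compatible with that requirement and with safety only for stratum means.

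\begin{corollary}[No safe parametric rule is efficient under the logit model]\label{c:logit}
Let Assumption \ref{a:rich} hold, let $\cP$ contain the logit models with conditional means $\Lambda(\alpha+\X\bm\beta)$, and let some covariate have infinite support. No separate rule with fits in a family as in Theorem \ref{th:converse}(b), for any finite $k$, is safe and also attains the efficiency bound whenever every arm follows a logit model.
\end{corollary}

The corollary rules out every smooth parametric repair that works within arms, whether it changes the loss, adds regressors, or recalibrates each arm on its own predictions. This explains why the calibration of \citet{cohen2024} must bring in the predictions from the other arm.

The conclusion of Theorem \ref{th:converse}(a) is not special to the matrix ordering. With two unequal arms and unrestricted outcomes, protecting the ATE alone is enough to force it.

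\begin{theorem}[The ATE with two unequal arms]\label{th:ate}
Let $G=2$ and $\rho_1\neq\rho_2$, and let every element of $\cH$ equal $f_P$ for some $P\in\cP$. Suppose the same map $A$ is used in both arms and $D(\ba)\geq0$ for $\ba=(-1,1)'$ and all $P_1,P_2\in\cP$. Then the closure of $\{A(P):P\in\cP\}$ is a linear subspace, and linear SRA on it is at least as efficient as the rule.
\end{theorem}

\section{Quasi-Likelihood Adjustment}\label{s:qmle}

Theorem \ref{th:half} might suggest that any sensible fit becomes harmless when there are many arms. This is false for the quasi-maximum likelihood estimators (QMLEs) of NW. The separate QMLE fits $\phi(\alpha_g+\X\bm\beta_g)$ in each arm, and the pooled QMLE imposes a common slope. We consider $\phi=\Lambda$ with the Bernoulli quasi-likelihood and $\phi=\exp$ with the Poisson quasi-likelihood.

\begin{theorem}[QMLE relative to SM and PRA]\label{th:qmle}
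Fix either $\phi$, any $G\geq2$ and any assignment probabilities.
\begin{enumerate}
\item[(a)] For any PO means in the range of $\phi$, there is a population with those means in which the separate QMLE has a strictly larger asymptotic variance than SM for $\mu_2-\mu_1$.
\item[(b)] There are a population and a vector $\ba$ for which the separate QMLE has a strictly larger asymptotic variance than the pooled QMLE.
\end{enumerate}
In both parts one covariate with three values suffices.
\end{theorem}

The separate QMLE is efficient when it is correctly specified, so the reverse rankings do not hold in general either. The cause of (a) is that a QMLE returns a constant whenever the outcome is uncorrelated with $\X$. It does so even if the outcome is correlated with the nonlinear fit chosen by another arm. Least squares over a model closed under affine rescaling cannot do that.

\section{Implications for the California Oil Spill Study}\label{s:app}

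NW analyze a contingent valuation survey in which five bids were randomly assigned to $219$, $216$, $241$, $181$ and $228$ respondents. We do not re-estimate their models. We take the sample shares as the assignment probabilities and record what Theorem \ref{th:half} implies for least squares fits with a homogeneous penalty.

Any two bids have $s<0.44$. The difference, ratio or elasticity of acceptance between two bids is therefore asymptotically never harmed. Any three bids have $s<0.635$, so a function of three means loses less than $3\%$ in variance.

The lower bound on mean willingness to pay involves all five bids, and there the bound on the loss is $25\%$. A matrix guarantee for all five means is available from linear SRA or from calibration across arms. It is also available from separate nonlinear least squares if covariates are recorded for another $1{,}085$ households from the same population.

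\section{Conclusion}\label{s:conc}

Whether separate nonlinear adjustment can be guaranteed not to hurt depends on how much of the experiment enters the comparison. On at most half of the sample, least squares over any common model closed under affine rescaling has the guarantee. Beyond one half, it multiplies variances by at most $s+1/(4s)$. On the whole sample, every separate method with the guarantee is matched or beaten by linear regression on the space filled by multiples of its own fits.

These results are asymptotic, and they assume stable fits and independent assignment. For $1/2<s<1$ we have described least squares, but not the best separate rule of any kind. That range, and stratified or clustered assignment, remain open.

\begin{thebibliography}{99}\small

\bibitem[Bahadur(1955)]{bahadur1955} Bahadur, R. R. (1955): ``Measurable subspaces and subalgebras,'' \emph{Proceedings of the American Mathematical Society}, 6, 565--570.

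\bibitem[Bannick et~al.(2023)]{bannick2023} Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2023): ``A general form of covariate adjustment in randomized clinical trials,'' arXiv:2306.10213.

\bibitem[Cao et~al.(2009)]{cao2009} Cao, W., A. A. Tsiatis, and M. Davidian (2009): ``Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data,'' \emph{Biometrika}, 96, 723--734.

\bibitem[Cohen and Fogarty(2024)]{cohen2024} Cohen, P. L. and C. B. Fogarty (2024): ``No-harm calibration for generalized Oaxaca-Blinder estimators,'' \emph{Biometrika}, 111, 331--338.

\bibitem[Guo and Basse(2023)]{guo2023} Guo, K. and G. Basse (2023): ``The generalized Oaxaca-Blinder estimator,'' \emph{Journal of the American Statistical Association}, 118, 524--536.

\bibitem[Lin(2013)]{lin2013} Lin, W. (2013): ``Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique,'' \emph{Annals of Applied Statistics}, 7, 295--318.

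\bibitem[Minty(1961)]{minty1961} Minty, G. J. (1961): ``On the maximal domain of a `monotone' function,'' \emph{Michigan Mathematical Journal}, 8, 135--137.

\bibitem[Moreau(1965)]{moreau1965} Moreau, J.-J. (1965): ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93, 273--299.

\bibitem[Negi and Wooldridge(2021)]{nw2021} Negi, A. and J. M. Wooldridge (2021): ``Revisiting regression adjustment in experiments with heterogeneous treatment effects,'' \emph{Econometric Reviews}, 40, 504--534.

\bibitem[Negi and Wooldridge(2025)]{nw2025} Negi, A. and J. M. Wooldridge (2025): ``Robust and efficient estimation of potential outcome means under random assignment,'' \emph{Journal of Business \& Economic Statistics}; arXiv:2010.01800.

\bibitem[Reluga et~al.(2022)]{reluga2022} Reluga, K., T. Ye, and Q. Zhao (2022): ``A unified analysis of regression adjustment in randomized experiments,'' arXiv:2210.04360.

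\bibitem[Rockafellar(1970)]{rockafellar1970} Rockafellar, R. T. (1970): ``On the virtual convexity of the domain and range of a nonlinear maximal monotone operator,'' \emph{Mathematische Annalen}, 185, 81--90.

\bibitem[Rubin and van der Laan(2008)]{rubin2008} Rubin, D. B. and M. J. van der Laan (2008): ``Empirical efficiency maximization: Improved locally efficient covariate adjustment in randomized experiments and survival analysis,'' \emph{International Journal of Biostatistics}, 4.

\bibitem[Tsiatis et~al.(2008)]{tsiatis2008} Tsiatis, A. A., M. Davidian, M. Zhang, and X. Lu (2008): ``Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach,'' \emph{Statistics in Medicine}, 27, 4658--4677.

\bibitem[van der Vaart(1998)]{vdv1998} van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Yang and Tsiatis(2001)]{yang2001} Yang, L. and A. A. Tsiatis (2001): ``Efficiency study of estimators for a treatment effect in a pretest-posttest trial,'' \emph{The American Statistician}, 55, 314--321.

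\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{s:proofs}

\begin{proof}[Lemma \ref{l:gain}]
Take $\hat m_g$ in (\ref{e:est}) to be centered. For $u\in\cH$, both $u(\X)$ and $W_gu(\X)$ have mean zero, and multiplying a centered Donsker class by $W_g$ leaves it Donsker. An empirical process evaluated at a random function that stays in a Donsker class and converges in $L^2$ differs by $o_p(1)$ from its value at the limit \citep[Lemma 19.24]{vdv1998}. Since $N_g/N\to\rho_g$, we obtain $\sqrt N(\hat\mu_g-\mu_g)=N^{-1/2}\sum_i\psi_{ig}+o_p(1)$, where
\[
\psi_g=\frac{W_g}{\rho_g}[Y(g)-\mu_g]-\Big(\frac{W_g}{\rho_g}-1\Big)m_g(\X).
\]
Setting $m_g=0$ gives $\V_{SM}$. Both $\E[(W_g/\rho_g)(W_h/\rho_h-1)]$ and $\E[(W_g/\rho_g-1)(W_h/\rho_h-1)]$ equal $\omega_{gh}=1\{g=h\}/\rho_g-1$. By random assignment, the $(g,h)$ entry of $\V_{SM}-\V_{RA}$ is
\[
\omega_{gh}\big(\ip{f_g}{m_h}+\ip{m_g}{f_h}-\ip{m_g}{m_h}\big)=\omega_{gh}\big(\ip{f_g}{f_h}-\ip{e_g}{e_h}\big).
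\]
The left side gives (\ref{e:D1}). The right side gives (\ref{e:D2}), by the identity $\sum_g\rho_g\|x_g\|^2-\|\sum_g\rho_gx_g\|^2=\sum_{g<h}\rho_g\rho_h\|x_g-x_h\|^2$.
\end{proof}

\begin{proof}[Theorem \ref{th:half}]
All sums are over $S$, and we may assume $\ba\neq\mathbf 0$. Comparison with $u=0$ shows that $p(m_g)$ is finite. Since $p(tm_g)\leq p(m_g)$, optimality gives $\|f_g-m_g\|^2\leq\|f_g-tm_g\|^2$ for $0\leq t\leq1$. Differentiating at $t=1$ yields $\ip{f_g}{m_g}\geq\|m_g\|^2$, and hence
\begin{equation}\label{e:shrink}
\|m_g\|^2\leq\gamma_g .
\end{equation}

Put $F_g=b_gf_g$ and $U_g=b_gm_g$. There is one penalty $\tilde p$ such that every $U_g$ minimizes $\|F_g-u\|^2+\tilde p(u)$. In case (i), take $\tilde p=p$. In case (ii), with $|b_g|=b$, take $\tilde p(u)=b^2p(u/b)$ and note that $p$ is even. Comparing $U_g$ with $U_h$ in the problem for arm $g$ gives
\begin{equation}\label{e:swap}
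2\ip{F_g}{U_h}-\|U_h\|^2-\tilde p(U_h)\leq b_g^2\gamma_g-\tilde p(U_g).
\end{equation}
Define
\[
F=\sum_g\rho_gF_g,\qquad U=\sum_g\rho_gU_g,\qquad C=\ip FU,\qquad\Gamma=\sum_g\rho_gb_g^2\gamma_g=\sum_g\frac{a_g^2\gamma_g}{\rho_g}.
\]
Multiply (\ref{e:swap}) by $\rho_g\rho_h$ and sum over $g$ and $h$. The penalties cancel, and (\ref{e:shrink}) gives
\[
2C\leq s\Gamma+s\sum_h\rho_h\|U_h\|^2\leq2s\Gamma .
\]
By (\ref{e:D1}), $D(\ba)=\Gamma-2C+\|U\|^2\geq(1-2s)\Gamma$. This is the first bound, and it implies the second when $s\leq1/2$.

Now let $s>1/2$ and $v=\ba'\V_{SM}\ba$. Because $\|f_g\|^2\leq\Var[Y(g)]$, the Cauchy--Schwarz inequality gives $\|F\|^2\leq s\sum_g\rho_g\|F_g\|^2\leq sv$. If $v=0$, then $C=0$ and $D(\ba)\geq0$. Otherwise $\|U\|^2\geq C^2/(sv)$. Using $\Gamma\geq C/s$ and minimizing over $C$,
\[
D(\ba)\geq-\Big(2-\frac1s\Big)C+\frac{C^2}{sv}\geq-\frac{(2s-1)^2}{4s}\,v=[1-\kappa(s)]\,v .\qedhere
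\]
\end{proof}

\begin{proof}[Theorem \ref{th:sharp}]
\emph{A family of examples.} Let $Z_0,Z_1,Z_2$ be independent standard normal variables. Given $c\in(0,1)$ and unit vectors $z_g$ in the span of $Z_1$ and $Z_2$, define the regressors
\[
X_g=\sqrt c\,Z_0+\sqrt{1-c}\,z_g,\qquad g\in S .
\]
We take $\cH$ to consist of functions of $(Z_0,Z_1,Z_2)$. Let $p$ be zero on multiples of a single $X_g$ and infinite elsewhere, so that each arm is regressed on its best single $X_g$. Let $Y(g)=t_g(Z_0+\varepsilon X_g)$, with $t_g\neq0$ and $\varepsilon>0$. Outcomes outside $S$ can be constant. Since
\[
\ip{Z_0+\varepsilon X_g}{X_h}=\sqrt c+\varepsilon\ip{X_g}{X_h}
\]
is largest in absolute value only when $X_h=X_g$, the unique least squares fit is $m_g=t_g(\sqrt c+\varepsilon)X_g$. The sample regression selects it with probability tending to one, so Assumption \ref{a:stable} holds. Formula (\ref{e:D1}) is continuous in $\varepsilon$. It therefore suffices to evaluate it in the limit $\varepsilon\to0$, where
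\[
f_g=t_gZ_0,\qquad m_g=t_g\sqrt c\,X_g,\qquad\gamma_g=t_g^2c .
\]

\emph{Part (b).} No $\rho_g$ in $S$ exceeds the sum of the others, so these numbers are the side lengths of a closed, possibly degenerate, plane polygon. Hence we can choose the $z_g$ with $\sum_g\rho_gz_g=0$. Take $t_g=1/b_g$ and $c=1-1/(2s)$. In the notation of the previous proof, the limits are $F=sZ_0$, $U=scZ_0$, $\Gamma=sc$ and $v=s$. Thus
\[
D(\ba)/v\to(1-2s)c+sc^2=-\frac{(2s-1)^2}{4s}=1-\kappa(s).
\]
Together with Theorem \ref{th:half}, this proves (b). When $r=s/2$, condition (\ref{e:design}) reads $(2s-1)(s+1)\leq0$, so (a) also follows in that case.

\emph{Part (a) with a dominant arm.} Label the arms so that $\rho_1=r>s/2$, and put $r'=s-r$. If $r'=0$, then (\ref{e:design}) holds and $D(\ba)=(1/r-1)a_1^2\gamma_1\geq0$. So let $r'>0$ and define
\[
B(x,y)=\frac{x^2}r+\frac{y^2}{r'}-2(x+y)^2+(x-y)^2=\Big(\frac1r-1\Big)x^2+\Big(\frac1{r'}-1\Big)y^2-6xy .
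\]
This form is nonnegative for all $x,y\geq0$ if and only if $(1-r)(1-r')\geq9rr'$, which is (\ref{e:design}).

For necessity, choose $x,y>0$ with $B(x,y)<0$. In the example, take all $t_g=1$, $z_1=Z_1$ and $a_1=x$. For the other arms in $S$, take $z_g=-Z_1$ and $a_g=y\rho_g/r'$. In the limit,
\[
\sum_ga_gf_g=(x+y)Z_0,\qquad\sum_ga_gm_g=c(x+y)Z_0+\sqrt{c(1-c)}\,(x-y)Z_1 .
\]
Then (\ref{e:D1}) gives $D(\ba)\to c\,[B(x,y)+4cxy]$, which is negative for small $c$.

For sufficiency, let $q_g=\|m_g\|^2+p(m_g)$. By homogeneity, the criterion of arm $g$ at $tm_h$ equals $\|f_g\|^2-2t\ip{f_g}{m_h}+t^2q_h$. For $h=g$ it is minimized at $t=1$. Hence $\ip{f_g}{m_g}=q_g$, the minimum is $\|f_g\|^2-q_g$, and $\gamma_g=2q_g-\|m_g\|^2\geq q_g$. For general $h$ we get $q_g-2t\ip{f_g}{m_h}+t^2q_h\geq0$ for all $t$, so
\begin{equation}\label{e:cross}
|\ip{f_g}{m_h}|\leq\sqrt{q_gq_h}\leq\sqrt{\gamma_g\gamma_h}.
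\end{equation}
Put $x=|a_1|\sqrt{\gamma_1}$, $y=\sum_{g\neq1}|a_g|\sqrt{\gamma_g}$ and $w=\|\sum_{g\neq1}a_gm_g\|$. By (\ref{e:shrink}), $\|a_1m_1\|\leq x$ and $w\leq y$. By Cauchy--Schwarz, $\sum_{g\neq1}a_g^2\gamma_g/\rho_g\geq y^2/r'$. Expand (\ref{e:D1}), using $2\ip{a_1f_1}{a_1m_1}-\|a_1m_1\|^2=x^2$ and (\ref{e:cross}):
\[
D(\ba)\geq\frac{x^2}r+\frac{y^2}{r'}-x^2-4xy-2y^2-2xw+w^2=\frac{x^2}r+\frac{y^2}{r'}-2(x+y)^2+(x-w)^2 .
\]
If $x\geq y$, the right side is at least $B(x,y)\geq0$. If $x<y$, drop the last term and hold $x+y=2\ell$ fixed. The function $x^2/r+(2\ell-x)^2/r'$ is convex with its minimum at $x=2\ell r/s>\ell$, so it decreases on $[0,\ell]$. Hence $D(\ba)\geq B(\ell,\ell)\geq0$.
\end{proof}

\begin{proof}[Corollary \ref{c:lin}]
Let $\Pi$ project onto the span of $\dot\X$, and write $u^\perp=u-\Pi u$. The criterion splits as
\[
\|\Pi f_g-\Pi u\|^2+\|f_g^\perp-u^\perp\|^2+p(u^\perp).
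\]
Therefore $\Pi m_g=\Pi f_g$, and $m_g^\perp$ solves the penalized problem for $f_g^\perp$ in the orthogonal complement. The errors are $f_g^\perp$ for linear SRA and $f_g^\perp-m_g^\perp$ for RA. By (\ref{e:D2}), $\ba'(\V_{LIN}-\V_{RA})\ba$ is $D(\ba)$ computed from $(f_g^\perp,m_g^\perp)$. By (\ref{e:D1}),
\[
\ba'\V_{LIN}\ba=\sum_g\frac{a_g^2}{\rho_g}\big(\Var[Y(g)]-\|\Pi f_g\|^2\big)+\Big\|\sum_ga_g\Pi f_g\Big\|^2\geq\sum_g\frac{a_g^2}{\rho_g}\|f_g^\perp\|^2 .
\]
This is the only property of $v$ used in the proof of Theorem \ref{th:half}, so that proof applies to $(f_g^\perp,m_g^\perp)$.
\end{proof}

\begin{proof}[Theorem \ref{th:char}]
If (\ref{e:R}) holds, then $\|b_ge_g-b_he_h\|=\|R(b_gf_g)-R(b_hf_h)\|\leq\|b_gf_g-b_hf_h\|$, so every term of (\ref{e:D2}) is nonnegative.

Conversely, let the rule be safe and write $e_g(P)=f_P-A_g(P)$. Give every arm the same $P$ and take all $b_g=1$. The terms in $f$ vanish in (\ref{e:D2}), so the terms in $e$ must vanish too. Hence $e_g(P)=e(P)$ does not depend on $g$.

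Next give arm 1 the distribution $P$ and $b_1=t$, and give every other arm $P'$ and $b_g=t'$. Dividing (\ref{e:D2}) by $\rho_1(1-\rho_1)$ yields
\[
\|te(P)-t'e(P')\|\leq\|tf_P-t'f_{P'}\|\qquad\text{for all real }t,t' .
\]
Thus $R(tf_P)=te(P)$ is well defined on $\{tf_P:t\in\mathbb R,\ P\in\cP\}$ and satisfies (\ref{e:R}) there. By Assumption \ref{a:rich}, applied to $1/2+f$, every $f\in\cH$ with $|f|\leq1/4$ is some $f_P$. The domain therefore contains all bounded elements of $\cH$ and is dense. The map $R$ extends to $\cH$ by continuity, and (\ref{e:R}) is preserved.
\end{proof}

The next lemma is a special case of the results of \citet{minty1961} and \citet{rockafellar1970}. We include the standard argument.

\begin{lemma}\label{l:minty}
Let $R:\cH\to\cH$ be nonexpansive and let $Tf=f-R(f)$. Then $\ip{Tf-Tf'}{f-f'}\geq0$ for all $f,f'$, and the closure of $T(\cH)$ is convex.
\end{lemma}

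\begin{proof}
The first claim follows from Cauchy--Schwarz. For the second, let $u=\sum_j\lambda_jTy_j$ be a finite convex combination, and put $\bar y=\sum_j\lambda_jy_j$. For $\varepsilon>0$, the contraction $z\mapsto(u+R(z))/(1+\varepsilon)$ has a fixed point $z$, which satisfies $Tz=u-\varepsilon z$. By the first claim,
\[
0\leq\sum_j\lambda_j\ip{Tz-Ty_j}{z-y_j}=-\varepsilon\|z\|^2+\varepsilon\ip z{\bar y}+K,
\]
where $K=\sum_j\lambda_j\ip{Ty_j}{y_j}-\ip u{\bar y}$ does not depend on $\varepsilon$. Since $2\ip z{\bar y}\leq\|z\|^2+\|\bar y\|^2$, we get $\|\varepsilon z\|^2\leq2K\varepsilon+\varepsilon^2\|\bar y\|^2$. Hence $Tz\to u$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Theorem \ref{th:converse}]
Take $R$ from Theorem \ref{th:char} and put $Tf=f-R(f)$, so that $A(P)=Tf_P$.

\emph{(a)} The map $T$ is continuous and commutes with scalars, and the multiples of the $f_P$ are dense. So $\cL$ is the closure of $T(\cH)$. It is closed under scalar multiplication, and it is convex by Lemma \ref{l:minty}. It is therefore a subspace. Write $e_g=(f_g-\Pi_{\cL}f_g)+d_g$, where $d_g=\Pi_{\cL}f_g-m_g\in\cL$. By (\ref{e:D2}) and orthogonality, the variance of the rule for $\ba'\bm\mu$ exceeds that of linear SRA on $\cL$ by
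\begin{equation}\label{e:dom}
\sum_{g<h}\rho_g\rho_h\|b_gd_g-b_hd_h\|^2\geq0 .
\end{equation}

\emph{(b)} We first show that $\ip{Tf}f>0$ unless $f\perp\cL$. If $Tf=0$, then for all $y$ and $t$,
\[
0\leq\ip{Ty-T(tf)}{y-tf}=\ip{Ty}y-t\ip{Ty}f,
\]
which forces $f\perp\cL$. If $Tf\neq0$, then $\|f-Tf\|\leq\|f\|$ gives $\ip{Tf}f\geq\|Tf\|^2/2>0$.

Suppose that $\cL$ contains orthonormal $v_1,\dots,v_{k+1}$. Choose bounded $h_1,\dots,h_{k+1}\in\cH$ so close to them that the matrix $(\ip{h_i}{v_j})$ is nonsingular. Their span $\mathcal E$ has dimension $k+1$, and no nonzero element of $\mathcal E$ is orthogonal to $\cL$. Let $\mathcal B$ be a closed ball about zero in $\mathcal E$, small enough that its elements satisfy $|f|\leq1/4$. Each of them is some $f_P$, so $T(\mathcal B)\subset\{u_\theta\}$.

By compactness, $\ip{\Pi_{\mathcal E}Tf}f=\ip{Tf}f$ is bounded away from zero on the boundary of $\mathcal B$. For all small $w\in\mathcal E$ we then have $\ip{\Pi_{\mathcal E}Tf-w}f>0$ on that boundary. A continuous vector field on a ball that points outward on the boundary has a zero, by Brouwer's theorem. Hence $\Pi_{\mathcal E}Tf=w$ for some $f\in\mathcal B$, and $\{\Pi_{\mathcal E}u_\theta\}$ contains a neighborhood of zero in $\mathcal E$. This is impossible, because a locally Lipschitz image of an open subset of $\mathbb R^k$ has Lebesgue measure zero in $\mathbb R^{k+1}$.

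\emph{(c)} The hypothesis says that $R$ vanishes at every fit. By (\ref{e:R}) it vanishes on $\cL$. For any $f$,
\[
\|f-Tf\|=\|R(f)-R(\Pi_{\cL}f)\|\leq\|f-\Pi_{\cL}f\| .
\]
Since $Tf\in\cL$, uniqueness of the nearest point gives $Tf=\Pi_{\cL}f$.

\emph{(d)} Let $\Pi_1$ be the orthogonal projection of $L^2(Q)$ onto the sum $\cL_1$ of $\cL$ and the constants. By (c), the fitted values are $\Pi_1$ applied to the conditional mean. Positive multiples of the functions in Assumption \ref{a:rich} are dense among the nonnegative elements of $L^2(Q)$, so $\Pi_1$ preserves nonnegativity. For $u\in\cL_1$ it follows that $\Pi_1|u|\geq|\Pi_1u|=|u|$. A projection cannot increase the norm, so $\Pi_1|u|=|u|$.

Thus $\cL_1$ is closed under maxima and minima, and $\mathcal G=\{E:1_E\in\cL_1\}$ is a $\sigma$-field. Every $u\in\cL_1$ is $\mathcal G$-measurable, because $1\{u>t\}=\lim_n\min\{1,n(u-t)_+\}$. Conversely, $\cL_1$ is closed and contains the $\mathcal G$-measurable simple functions. Hence $\cL_1=L^2(\mathcal G)$ and $\Pi_1=\E[\,\cdot\mid\mathcal G]$.
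\end{proof}

\begin{proof}[Corollary \ref{c:logit}]
By (\ref{e:D2}), the variance of a rule exceeds the bound by $\sum_{g<h}\rho_g\rho_h\|b_ge_g-b_he_h\|^2$. This vanishes for all $\ba$ only if every $e_g=0$. For a safe rule that attains the bound, $\cL$ therefore contains every centered logit function. Let $X_j$ have infinite support. If $t$ is not an atom of $X_j$, then $\Lambda(n(X_j-t))\to1\{X_j>t\}$ in $L^2(Q)$. These indicators span a space of infinite dimension, which contradicts Theorem \ref{th:converse}(b).
\end{proof}

\begin{proof}[Theorem \ref{th:ate}]
Let $\tau=\rho_2/\rho_1$ and $e(P)=f_P-A(P)$. By (\ref{e:D2}), the hypothesis is
\[
\|\tau e(P_1)+e(P_2)\|\leq\|\tau f_{P_1}+f_{P_2}\| .
\]
If $f_{P_2}=-\tau f_{P_1}$, then $e(P_2)=-\tau e(P_1)$. Two distributions with the same $f$ can be paired with the same $P_2$, so $e(P)=R(f_P)$ for some map $R$ on $\cH$. It satisfies $R(-\tau f)=-\tau R(f)$, and in particular $R(0)=0$. Taking $f_{P_1}=f$ and $f_{P_2}=-\tau f'$ shows that $R$ is nonexpansive.

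By Lemma \ref{l:minty}, the closure of the set of fits is convex. It contains zero and is invariant under multiplication by $(-\tau)^n$ for every integer $n$. Since $\tau\neq1$, these multipliers are unbounded in both directions, so the set is a subspace. The efficiency claim follows as in (\ref{e:dom}).
\end{proof}

\begin{proof}[Theorem \ref{th:qmle}]
We specify conditional means in the range of $\phi$, and let the outcomes be Bernoulli or Poisson given $X$. The population quasi-log-likelihoods are then strictly concave and coercive. The QMLEs converge to the unique solutions of their first order conditions, and Assumption \ref{a:stable} holds.

\emph{(a)} For $0<\varepsilon<1/3$, let $X$ equal $0$ or $1$ with probability $(1-\varepsilon)/2$ each, and equal $-L$ with probability $\varepsilon$, where $L=(1-\varepsilon)/(2\varepsilon)$. Fix $\eta>0$ such that $\mu_2\pm2\eta$ lie in the range of $\phi$, and set
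\[
f_2(1)=f_2(-L)=-\eta,\qquad f_2(0)=\eta\,\frac{1+\varepsilon}{1-\varepsilon}.
\]
Then $\E[f_2(X)]=\E[Xf_2(X)]=0$, so the QMLE in arm 2 has limiting slope zero and $m_2=0$. Give arm 1 the conditional mean $\phi(\alpha+\beta X)$, with $\beta>0$ and $\alpha$ chosen to make its mean $\mu_1$. Then $m_1=f_1$. Give any other arms constant conditional means. For $\mu_2-\mu_1$, formula (\ref{e:D1}) becomes
\[
D=(1/\rho_1-1)\|f_1\|^2+2\ip{f_1}{f_2}.
\]
Let $\varepsilon\to0$ with $\beta$ fixed. Since $0<\phi(\alpha-\beta L)<\phi(\alpha)$, the intercept tends to the solution $\alpha_0$ of $\phi(\alpha_0)+\phi(\alpha_0+\beta)=2\mu_1$, and the point $-L$ contributes nothing in the limit. With $d=[\phi(\alpha_0+\beta)-\phi(\alpha_0)]/2>0$,
\[
D\to(1/\rho_1-1)d^2-2\eta d .
\]
As $d\to0$ when $\beta\to0$, this limit is negative for small $\beta$.

\emph{(b)} Let $X$ be uniform on $\{-1,0,1\}$. Give arm $g$ the conditional mean $1/4+c_gX$, where $0<|c_g|<1/4$ and $\sum_g\rho_gc_g=0$. The pooled first order conditions hold at slope zero, so the pooled QMLE has asymptotic variance $\V_{SM}$.

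The error of the separate fit $\phi(\alpha_g+\beta_gX)$ is orthogonal to $1$ and $X$. Hence $\beta_g\neq0$ and $e_g=-\sigma_g(X^2-2/3)$, where
\[
2\sigma_g=\phi(\alpha_g+\beta_g)+\phi(\alpha_g-\beta_g)-2\phi(\alpha_g).
\]
For $\phi=\exp$, convexity gives $\sigma_g>0$. For $\phi=\Lambda$, the fit has mean below $1/2$, so $\alpha_g<0$. The identity
\[
\Lambda(\alpha+\beta)+\Lambda(\alpha-\beta)=1+\frac{\sinh\alpha}{\cosh\alpha+\cosh\beta}
\]
then gives $\sigma_g>0$ as well. Take $a_g=\rho_g/c_g$, so that $b_gf_g=X$ for every $g$. The $c_g$ take both signs, so the functions $b_ge_g=-(\sigma_g/c_g)(X^2-2/3)$ are not all equal. By (\ref{e:D2}), $D(\ba)<0$ for the separate QMLE.
\end{proof}

\end{document}
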